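\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Locking of Spin Glass Overlaps to Finite Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Engler and Ko showed that the overlaps of an enriched multi-species Ising spin glass synchronize with the enriching cascade once its depth $n$ is sent to infinity. We study fixed depths, with no perturbation and no deterministic external field. For every covariance, convex or not, and every regular enrichment path, the overlap is asymptotically deterministic on all but $O(n^{1/3})$ of the $n$ levels. For the Sherrington--Kirkpatrick model and all balanced two-body models, this holds on every level once $n$ is large. At low temperature, these models have a sharp transition at an enrichment of size $\tau_c/n^2$ with $\tau_c$ explicit, provided the path is differentiable at the Parisi break point. In contrast, for a class of weakly enriched mixed $p$-spin models with an overlap gap, exact synchronization never holds at two consecutive depths.
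\end{abstract}
\maketitle

\section{Introduction}

Engler and Ko \cite{EK} proved that a uniform Ruelle probability cascade (RPC), coupled to a multi-species spin glass, synchronizes the spin overlaps with its own overlap $U^{(n)}$. Their cascade has $n$ levels, and $n$ is sent to infinity before the number $N$ of spins. In this note, we ask whether that first limit is needed. Can one have
\[
R_{\ell,\ell'}-f(U^{(n)}_{\ell,\ell'})\stackrel{L^2}{\to}0\qquad\text{as $N\to\infty$ with $n$ fixed?}
\]

There is a good reason to expect not. This relation confines the overlap to $n$ values, while the Parisi measure of the Sherrington--Kirkpatrick (SK) model at low temperature charges a whole interval \cite{L}. One would guess that a weak enrichment sorts this interval into $n$ bins and leaves fluctuations of order $1/n$ in each. We show that the bins collapse to points instead. In every model almost all of them collapse when $n$ is large. In the SK model all of them do, and an enrichment of size of order $n^{-2}$ is enough.

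\subsection{Setting}

We use the model of \cite{EK}. The sites $\{1,\dots,N\}$ are partitioned into species $(I_{N,s})_{s\in\sS}$, with $|I_{N,s}|/N\to\lambda_s>0$. For $\sigma^1,\sigma^2\in\{\pm1\}^N$ let $R^s_{1,2}=\frac1N\sum_{i\in I_{N,s}}\sigma_i^1\sigma_i^2$ and $R_{1,2}=(R^s_{1,2})_{s\in\sS}$. The Hamiltonian $H_N$ is centered Gaussian with covariance $N\xi(R_{1,2})$. Here $\xi$ is an everywhere convergent power series on $\R^\sS$ with non-negative coefficients and $\xi(0)=0$.

A \emph{finite cascade} is specified by a probability measure
\[
\mu=\sum_{k=1}^nw_k\delta_{q_k},\qquad 0=q_0<q_1<\dots<q_n,\qquad w_k>0 .
\]
Put $\zeta_k=w_1+\dots+w_k$, and let $(v_\alpha)_{\alpha\in\mathbb N^{n-1}}$ be the RPC with parameters $\zeta_1,\dots,\zeta_{n-1}$ \cite[Chapter~2]{PBook}. The \emph{level} of two leaves is $K_{1,2}=\alpha^1\wedge\alpha^2+1$. Let $g_i(\alpha)$ be independent centered Gaussian fields with covariance $q_{K_{1,2}}$. We write $\langle\cdot\rangle$ for the average over replicas from the Gibbs measure
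\[
G_N(\sigma,\alpha)\propto v_\alpha e^{H_N(\sigma,\alpha)},\qquad H_N(\sigma,\alpha)=H_N(\sigma)+\sum_{i\le N}g_i(\alpha)\sigma_i .
\]
Conditional expectations given $K_{1,2}$ refer to $\E\langle\cdot\rangle$, under which level $k$ has probability $w_k$.

A path $q:[0,1]\to\R$ is \emph{regular} if it is continuous, has finitely many affine pieces, all of positive slope, and $q(0)>0$. The cascade of \cite{EK} is $\mu_n[q]=\frac1n\sum_{k=1}^n\delta_{q(k/n)}$, with $U^{(n)}=K/n$.

\begin{defn}
Level $k$ \emph{locks} if there is $r_k\in\R^\sS$ such that $\E\langle|R_{1,2}-r_k|^2\mathbf 1_{\{K_{1,2}=k\}}\rangle\to0$ as $N\to\infty$. The cascade locks if all its levels do.
\end{defn}

When the cascade locks, the off-diagonal overlap array converges in law to $(r_{K_{\ell,\ell'}})$, which has at most $n-1$ steps of replica symmetry breaking. Our first result holds for every $\xi$.

\begin{theo}[Almost every level locks]\label{thm:all}
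Let $0<a<Q$. There is $C=C(\xi,\lambda,a,Q)$ such that, for every finite cascade supported in $[a,Q]$, the levels $k_1<\dots<k_M$ that do not lock satisfy
\[
\sum_{i<M}(q_{k_{i+1}}-q_{k_i})^{1/3}\le C .
\]
In particular, for a fixed regular path $q$, all but $O(n^{1/3})$ levels of $\mu_n[q]$ lock.
\end{theo}

A \emph{balanced two-body model} at inverse temperature $\beta>0$ has $\xi(x)=\frac12\sum_{s,s'}\Delta_{ss'}x_sx_{s'}$, where $\Delta$ is symmetric and $\sum_{s'}\Delta_{ss'}\lambda_{s'}=\beta^2$ for every $s$. Examples are the SK model $\xi(x)=\beta^2x^2/2$ and the non-convex bipartite model with two species of equal size.

\begin{theo}[A finite depth suffices]\label{thm:SK}
For a balanced two-body model and $Q>0$, there is $C=C(\beta,Q)$ such that, for every finite cascade with $q_n\le Q$, level $k$ locks whenever
\[
q_k-q_{k-1}\ge Cw_k^3 .
\]
In particular, for every regular path $q$, the cascade $\mu_n[q]$ locks for all large $n$.
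\end{theo}

For $\mu_n[\varepsilon q]$ this condition holds once $\varepsilon n^2$ is large, and we can locate the threshold exactly. We measure the failure of locking by the \emph{defect}
\[
\cE(\mu)=\lim_{N\to\infty}\E\big\langle\xi(R_{1,2})-\xi(\E\langle R_{1,2}\mid K_{1,2}\rangle)\big\rangle .
\]
The limit exists by Lemma~\ref{lem:der}, and it vanishes if $\mu$ locks. For the SK model, it is $\beta^2/2$ times the limit of the mean conditional variance studied in \cite{EK}.

Let $\beta>1$, and let $p_*$ be the quantile function of the Parisi measure of the unenriched SK model. There is a \emph{break point} $u_*\in(0,1)$ such that $p_*$ is $C^1$ with positive derivative on $[0,u_*]$ and constant on $[u_*,1]$; see \cite{L} and Lemma~\ref{lem:parisi}. With $\Phi$ and $X$ the corresponding Parisi solution and diffusion, normalized as in \eqref{eq:pde}, set
\begin{equation}\label{eq:kappa}
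\kappa(u)=\frac{\beta^6}{6}\,p_*'(u)^2\,\E\big[\Phi_{xx}(t,X_t)^3\big]\Big|_{t=\beta^2p_*(u)},\qquad 0\le u\le u_* .
\end{equation}

\begin{theo}[The locking transition]\label{thm:sharp}
Consider a balanced two-body model with $\beta>1$, and a regular path $q$ that is differentiable at $u_*$. Let $n^2\varepsilon_n\to\tau\in(0,\infty)$, and define
\[
\tau_c=\operatorname*{ess\,sup}_{0<u<u_*}\frac{\kappa(u)}{\dot q(u)},\qquad
\theta(u)=\min\Big\{1,\Big(\frac{\tau\dot q(u)}{\kappa(u)}\Big)^{1/3}\Big\}.
\]
\begin{enumerate}
\item If $\tau>\tau_c$, then $\mu_n[\varepsilon_nq]$ locks for all large $n$.
\item For every $\tau$,
\[
\lim_{n\to\infty}n^2\,\cE(\mu_n[\varepsilon_nq])=\frac{\beta^2}{24}\int_0^{u_*}p_*'(u)^2\,(1-\theta(u))^2(1+2\theta(u))\,du .
\]
If $\tau<\tau_c$, this is positive, so $\mu_n[\varepsilon_nq]$ fails to lock for all large $n$.
\end{enumerate}
\end{theo}

For general $\xi$, the exceptional levels in Theorem~\ref{thm:all} cannot be removed. With an overlap gap, locking can require an arithmetic resonance between the depth and the model.

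\begin{theo}[An obstruction]\label{thm:gap}
Consider one species and a polynomial $\xi(x)=\sum_{p\ge2}\beta_p^2x^p$ with $0<\xi''(0)<1$, whose Parisi measure is not $\delta_0$. Let $q$ be regular. There are a constant $C$ and numbers $m_\varepsilon$, converging to some $m_0\in(0,1)$ as $\varepsilon\downarrow0$, such that for all small $\varepsilon>0$ and all $n$,
\[
\mu_n[\varepsilon q]\text{ locks}\quad\Longrightarrow\quad\operatorname{dist}(nm_\varepsilon,\mathbb Z)\le C\sqrt\varepsilon .
\]
In particular, for small $\varepsilon$, locking never holds at two consecutive depths.
\end{theo}

\begin{rem}
Theorem~\ref{thm:gap} applies to $\xi(x)=x^2/4+\beta^2x^4$ with $\beta$ large. We do not know whether the bound $n^{1/3}$ is optimal for a fixed path, and we do not decide locking at $\tau=\tau_c$.
\end{rem}

\subsection{Background}

Synchronization was introduced by Panchenko \cite{PMult} as a consequence of ultrametricity \cite{PUltra}. In the Hamilton--Jacobi approach, the defect $\cE$ is the error term in the finite-dimensional equation for the enriched free energy. Mourrat \cite{Mnc} showed that, after a perturbation, the conditional variance of the overlap at depth $n$ is $O(1/n)$. When the cascade locks, the error term is exactly zero.

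Aronow and Lopatto \cite{AL} introduced a log-concavity argument that needs no perturbation. It was developed by Ho \cite{Ho} and by Boursier and Mourrat \cite{BM}, whose concentration estimate for regular paths is the input of \cite{EK}. That estimate requires a positive lower bound on the slope of the path, so it does not apply at a fixed depth. We are not aware of an earlier result giving exact synchronization at fixed depth and arbitrary temperature. In physics, ``overlap locking'' refers to the related synchronization of coupled systems \cite{FPR}.

We use two formulas for the enriched free energy: that of Chen, Issa and Mourrat \cite{CIM} for general $\xi$, and that of Mourrat and Panchenko \cite{MP} for one species. The reduction of balanced models to one species is from \cite{BS,CIM}. Lemma~\ref{lem:conc} is the argument of \cite{AL,BM}. Lemma~\ref{lem:cross} is the crossing property behind Lopatto's proof of full replica symmetry breaking \cite{L}. Our proof of it follows the ideas of \cite{L,Ch}, and we include it because we need a version that is uniform over all measures. The scale $n^{-2}$ agrees with the computation by Jani\v s and Kl\'i\v c \cite{JK} of the instability of the $n$-step approximation near the critical temperature.

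\subsection{Intuition behind the proofs}

Take the SK model. Two replicas at level $k$ with overlap $r$ share a cavity field of variance $t=q_k+\beta^2r$. Self-consistency says that $r=\Gamma(t)$, where $\Gamma$ is the mean squared magnetization along the Parisi diffusion. Thus $t$ solves
\[
y(t):=t-\beta^2\Gamma(t)=q_k .
\]
If level $k$ carries two overlap values, then $y$ has a critical point between the two solutions. Now $y''$ has bounded variation, uniformly in the cascade, so $y$ can only gain a cubic amount between nearby critical points. This is a form of Sard's theorem, and it gives the exponent $1/3$.

The slope $y'$ is the replicon eigenvalue. Without enrichment it vanishes on the support of the Parisi measure. Collapsing each bin to a point lowers it by an amount of order $n^{-2}$, and the enrichment raises it by an amount of order $\varepsilon$. The transition occurs when the two effects balance. Below it, a fraction $\theta$ of the mass of each level of the optimal measure sits in two atoms, and the rest forms a continuous band between them.

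To pass from the order parameter to the unperturbed Gibbs measure, we insert many levels of tiny weight. They probe the overlap between the original levels, and an entropy estimate shows that their effect is small uniformly in $N$.

\subsubsection*{Statement of AI use} This note was written by an AI system.

\section{Variational formulas}

Fix $Q\ge q_n$ and $T>Q+1+\max_s\partial_s\xi(\lambda)$. Constants $c,C$ do not depend on $N$ or on the cascade. For a probability measure $\nu$ on $[0,T]$ with distribution function $\gamma$, let
\begin{equation}\label{eq:pde}
\Phi_t+\tfrac12(\Phi_{xx}+\gamma\Phi_x^2)=0,\quad\Phi(T,x)=\log\cosh x-\tfrac T2,\qquad dX_t=\gamma\Phi_x\,dt+dW_t,\quad X_0=0 .
\end{equation}
Set $\Psi(\nu)=\Phi(0,0)$, which does not depend on $T$. With derivatives evaluated at $(t,X_t)$, set
\begin{gather*}
\Gamma(t)=\E\Phi_x^2,\qquad A(t)=\E\Phi_{xxx}^2,\qquad B(t)=\E\Phi_{xx}^3,\\
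D(t,m)=\E\big[\Phi_{xxxx}^2-12m\Phi_{xx}\Phi_{xxx}^2+6m^2\Phi_{xx}^4\big].
\end{gather*}
We use the following standard facts \cite{AC1,AC2,JT}. The function $\Phi$ is even in $x$, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. Its spatial derivatives are bounded uniformly in $\nu$. All the quantities above are jointly continuous in their arguments and in $\nu$, for the weak topology. The functional $\Psi$ is strictly convex, and its derivative at $\nu$ towards $\tilde\nu$ is $\frac12\int_0^T\Gamma\,(\tilde\gamma-\gamma)\,dt$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\Gamma'=\E\Phi_{xx}^2,\qquad\Gamma''=A-2\gamma B,\qquad d\Gamma''=D(t,\gamma(t))\,dt-2B\,d\nu .
\end{equation}
Since $\Phi_{xx}(t,X_t)$ is a supermartingale, $\E\Phi_{xx}\ge\E\cosh^{-2}X_T\ge c$. Hence $c\le\Gamma'\le1$ and $c\le B\le1$. Also $\Gamma(0)=0$, and $\Gamma''$ is bounded and has total variation at most $C$.

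Let
\[
F_N=\frac1N\E\log\sum_{\sigma,\alpha}2^{-N}v_\alpha\exp\Big(H_N(\sigma,\alpha)-\frac12\E H_N(\sigma,\alpha)^2\Big),
\]
and let $\sq$ be the quantile function of $\mu$. We identify a non-decreasing path on $[0,1)$ with its law under Lebesgue measure. In our normalization, \cite[Theorem~1.1]{CIM} states that
\begin{equation}\label{eq:hopf}
\lim_NF_N=\inf_p\sup_\pi\Big\{\sum_s\lambda_s\Psi(\pi_s)+\frac12\int_0^1\Big(\sum_s(\pi_s-\sq)p_s-\xi(p)\Big)du\Big\},
\end{equation}
over bounded, non-negative, non-decreasing paths $p_s,\pi_s$. The formula also holds when $\sq$ depends on the species. By \cite[(1.8), (1.11) and Proposition~2.2]{CIM}, the infimum is attained at a \emph{critical} path, that is, one satisfying
\begin{equation}\label{eq:crit}
p_s=\lambda_s\Gamma_s(\sq+\partial_s\xi(p))\quad\text{a.e.},
\end{equation}
where $\Gamma_s$ is associated with the law of $\sq+\partial_s\xi(p)$.

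For one species and a non-zero polynomial $\xi=\sum_{p\ge2}\beta_p^2x^p$, let $\xi^*(t)=\sup_{r\ge0}(rt-\xi(r))$ and $\sr=(\xi^*)'$. Thus $\sr$ vanishes on $\R_-$ and inverts $\xi'$ on $\R_+$. The formula conjectured in \cite{Mw} and proved in \cite{MP} is
\begin{equation}\label{eq:mp}
\lim_NF_N=\min_\nu\Big\{\Psi(\nu)+\frac12\int_0^1\xi^*(\gamma^{-1}(u)-\sq(u))\,du\Big\}.
\end{equation}
We may restrict $\nu$ to $[0,T]$, because $\Gamma\le1$ and $\sr\ge1$ on $[\xi'(1),\infty)$. The monotone coupling is optimal for a convex cost. Hence \eqref{eq:mp} is also the minimum of
\begin{equation}\label{eq:mp2}
\Psi(\nu)+\frac12\sum_kw_k\int\xi^*(t-q_k)\,d\nu_k(t),\qquad\nu=\sum_kw_k\nu_k,
\end{equation}
over probability measures $\nu_1,\dots,\nu_n$ on $[0,T]$. The minimizing $\nu$ is unique by strict convexity, so it depends continuously on $\mu$. For $\mu=\delta_0$, it is the image of the Parisi measure under $\xi'$.

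With $\Gamma$ associated with the minimizer, define for $0\le x\le Q+1$
\[
\cM(x)=\operatorname*{argmin}_{t\in[0,T]}\Big\{\xi^*(t-x)-\int_0^t\Gamma\Big\}.
\]
The derivative $\sr(t-x)-\Gamma(t)$ is negative on $(0,x]$ and positive at $T$. Varying $\nu_k$ in \eqref{eq:mp2}, we obtain
\begin{equation}\label{eq:opt}
\operatorname{supp}\nu_k\subset\cM(q_k),\qquad t=x+\xi'(\Gamma(t))\quad\text{for }t\in\cM(x).
\end{equation}

\begin{lem}\label{lem:der}
The limits $r_k=\lim_N\E\langle R_{1,2}\mid K_{1,2}=k\rangle$ and $\cE(\mu)$ exist.
\begin{enumerate}
\item For every minimizer $p$ of \eqref{eq:hopf}, $r_k=w_k^{-1}\int_{\zeta_{k-1}}^{\zeta_k}p$ and $\cE=\int_0^1\xi(p)-\sum_kw_k\xi(r_k)$.
\item In the setting of \eqref{eq:mp2}, $r_k=\int\Gamma\,d\nu_k$, and $\cE=0$ if and only if every $\nu_k$ is a point mass. For the SK model, $\cE=\frac1{2\beta^2}\sum_kw_k\Var(\nu_k)$.
\item A balanced two-body model has the same $\sum_sr_k^s$ and the same $\cE$ as the SK model.
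\end{enumerate}
\end{lem}

\begin{proof}
Let $q_k=q_{k,s}$ depend on the species, and replace $\xi$ by $b\xi$. Gaussian integration by parts gives
\[
\partial_{q_{k,s}}F_N=-\tfrac12\E\langle R^s_{1,2}\mathbf 1_{\{K_{1,2}=k\}}\rangle,\qquad\partial_bF_N=-\tfrac12\E\langle\xi(R_{1,2})\rangle .
\]
Up to its explicit normalization, $F_N$ is convex in the variables $\sqrt b$ and $(q_{k,s}-q_{k-1,s})^{1/2}$. Freezing a minimizer in \eqref{eq:hopf} or \eqref{eq:mp2} gives a $C^1$ function of these variables that touches $\lim_NF_N$ from above. So the limit is differentiable at the touching point, and the gradients of $F_N$ converge to the gradient of that function.

This proves (1). From \eqref{eq:mp2} it gives $r_k=\int\sr(t-q_k)\,d\nu_k$ and $\E\langle\xi(R_{1,2})\rangle\to\sum_kw_k\int\xi(\sr(t-q_k))\,d\nu_k$. Then (2) follows from \eqref{eq:opt} and the strict convexity of $\xi$ on $\R_+$.

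For (3), write $p_s=\lambda_s\bar p_s$. Then $\xi(p)\le\frac{\beta^2}2\sum_s\lambda_s\bar p_s^2$, with equality when the $\bar p_s$ agree. The supremum in \eqref{eq:hopf} splits over species. Hence taking every $\bar p_s$ equal to one SK minimizer gives a minimizer, and (1) applies.
\end{proof}

\section{Almost every level locks}

We first recall the branch representation of the Gibbs measure. Let $\zeta(x)=\mu([0,x])$, and define $\Xi$ on $[0,T]\times\R^N$ by
\[
\partial_x\Xi+\tfrac12(\Delta\Xi+\zeta|\nabla\Xi|^2)=0,\qquad\Xi(T,h)=\log\sum_\sigma e^{H_N(\sigma)+h\cdot\sigma}.
\]
This equation is solved by finitely many Cole--Hopf transforms. The branch is the process
\[
dh_x=\zeta(x)m_x\,dx+dW_x,\qquad h_0=0,\qquad m_x=\nabla\Xi(x,h_x).
\]
Given the branch, sample $\sigma$ with probability proportional to $e^{H_N(\sigma)+h_T\cdot\sigma}$. Let $\cF_x$ be generated by $H_N$ and the branch up to time $x$. Conditionally on $K_{1,2}=k$, the pair $(\sigma^1,\sigma^2)$ has the law of two copies of $\sigma$ that are conditionally independent given $\cF_{q_k}$. This is the usual two-replica formula for cascades; see \cite{PT} and \cite[Lemma~A.4]{BM}.

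Write $\Xi_x=\Xi(x,h_x)$, $\Xi''_x=\nabla^2\Xi(x,h_x)$ and $C_x=\operatorname{Cov}(\sigma\mid\cF_x)$. It\^o's formula gives
\begin{equation}\label{eq:branch}
m_x=\E[\sigma\mid\cF_x],\qquad dm_x=\Xi''_x\,dW_x,\qquad d\Xi_x=m_x\cdot dW_x+\tfrac12\zeta|m_x|^2dx .
\end{equation}
It also gives $C_x=\E[C_T+\int_x^T(\Xi'')^2\mid\cF_x]$ and $\Xi''_x=\E[C_T+\int_x^T\zeta\,(\Xi'')^2\mid\cF_x]$, so that
\begin{equation}\label{eq:cov}
\Xi''_x\succeq\zeta(x)C_x .
\end{equation}
By Girsanov's theorem, the law of $(H_N,h)$ has density
\begin{equation}\label{eq:dens}
\exp\Big(\Xi_T-\int\Xi_x\,d\mu(x)\Big)
\end{equation}
with respect to the law under which $h$ is an independent Brownian motion. We will study the non-decreasing profile
\[
\varphi_N(x)=\frac1N\E|m_x|^2,\qquad\text{which satisfies}\qquad\varphi_N(q_k)=\sum_s\E\langle R^s_{1,2}\mid K_{1,2}=k\rangle .
\]

\begin{lem}\label{lem:conc}
Let $Z$ be a function of $H_N$ and finitely many $h_x$ that is $3$-Lipschitz for the norm $\max_\sigma|H_N(\sigma)|+\max_x|h_x|_1$. Suppose that $Z$ is invariant under $(H_N,h)\mapsto(H_N(\epsilon\,\cdot),\epsilon h)$ for all $\epsilon\in\{\pm1\}^N$, acting coordinatewise. Then $\log\E e^{b(Z-\E Z)}\le CNb^2$ for all $b\in\R$.
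\end{lem}

\begin{proof}
Take a finite grid containing the times used by $Z$, the atoms of $\mu$, and $T$. Under the reference law, $H_N$ and the values of $h$ on the grid are linear functions of a standard Gaussian vector $z$, and $Z$ is $C\sqrt N$-Lipschitz in $z$. By \eqref{eq:dens}, the conditional law of $z$ given $\sigma$ has density proportional to
\[
\exp\Big(-\tfrac12|z|^2+H_N(\sigma)+h_T\cdot\sigma-\int\Xi_x\,d\mu(x)\Big).
\]
Each $\Xi_x$ is convex in $z$, since Cole--Hopf transforms preserve convexity. So this law is strongly log-concave, and the claimed bound holds conditionally on $\sigma$ by the Bakry--\'Emery criterion. Spin flips preserve the joint law and act transitively on $\sigma$. Hence the conditional law of $Z$ does not depend on $\sigma$.
\end{proof}

The next lemma shows that locking follows from right-continuity of the limiting profile.

\begin{lem}\label{lem:criterion}
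Let $\omega(\eta)=\limsup_N(\varphi_N(q_k+\eta)-\varphi_N(q_k))$. If $\omega(\eta)\to0$ as $\eta\downarrow0$, then level $k$ locks.
\end{lem}

\begin{proof}
Write $q=q_k$, and take $\eta$ so small that $\zeta=\zeta_k>0$ on $[q,q+\eta]$. Let $\Pi$ be the projection onto the coordinates of species $s$.

\textit{Step 1: Fluctuations given $\cF_q$.} By \eqref{eq:branch} and \eqref{eq:cov}, $\zeta_k^2\int_q^{q+\eta}\E\|C_x\|_{\rm HS}^2\,dx\le N$. So some $x\in[q,q+\eta]$ has $\E\|C_x\|_{\rm op}\le\zeta_k^{-1}\sqrt{N/\eta}$. Since $C_q=\E[C_x+(m_x-m_q)^{\otimes2}\mid\cF_q]$, we get
\[
\limsup_NN^{-1}\E\|C_q\|_{\rm op}\le\omega(\eta).
\]
Given $\cF_q$, the overlap $R^s_{1,2}$ has mean $S=|\Pi m_q|^2/N$. Its variance is at most $2\|C_q\|_{\rm op}/N$ by the Efron--Stein inequality.

\textit{Step 2: Fluctuations of $S$.} Given $\cF_q$, the law of the increments of $\Pi h$ on $[q,q+\eta]$ has density $e^{\zeta_kZ}$ with respect to Wiener measure, where
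\[
Z=\frac1{\zeta_k}\log\E_z\exp\zeta_k\Xi\big(q+\eta,\ \Pi h_{q+\eta}+(I-\Pi)(h_q+\sqrt\eta z)\big)-\Xi_q
\]
and $z$ is standard Gaussian. Lemma~\ref{lem:conc} gives $\Var Z\le CN$. Let $\hat m_x$ be the conditional expectation of $\Pi m_x$ given $\cF_q$ and $\Pi h$ up to time $x$. By the innovation theorem, $d\Pi h_x=\zeta_k\hat m_x\,dx+d\hat W_x$ for a Brownian motion $\hat W$. Girsanov's theorem therefore identifies
\[
Z=\int_q^{q+\eta}\hat m_x\cdot d\hat W_x+\frac{\zeta_k}2\int_q^{q+\eta}|\hat m_x|^2dx .
\]
The first term is $O(\sqrt N)$ in $L^2$. Moreover, $\E|\hat m_x-\Pi m_q|^2\le N(\varphi_N(q+\eta)-\varphi_N(q))$ by Jensen's inequality. Dividing by $\zeta_k\eta N/2$, we obtain $\limsup_N\E|S-\E S|\le4\sqrt{\omega(\eta)}$.

Letting $\eta\downarrow0$ shows that the variance of $R^s_{1,2}$ given $K_{1,2}=k$ tends to zero. Its conditional mean converges by Lemma~\ref{lem:der}.
\end{proof}

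Lemma~\ref{lem:der} identifies the profile only at the atoms of $\mu$. To reach the other times, we use the refined cascades
\[
\mu^j=\Big(1-\frac1j\Big)\mu+\frac1{j^2}\sum_{i=1}^j\delta_{(Q+1)i/j}.
\]
Let $\varphi_N^j$ be their profiles, and put $\varphi^j(x)=\lim_N\varphi_N^j(x)$ at the atoms $x$ of $\mu^j$. By Helly's theorem, along a subsequence there is a non-decreasing $\varphi$ on $(0,Q+1)$ such that $\varphi^j(x_j)\to\varphi(x)$ whenever atoms $x_j$ tend to a continuity point $x$ of $\varphi$.

\begin{lem}\label{lem:probe}
At every continuity point $x\in(q_1,Q+1)$ of $\varphi$, we have $\varphi_N(x)\to\varphi(x)$.
\end{lem}

\begin{proof}
Mark the objects associated with $\mu^j$ by a superscript, and let $d_j=\|\zeta-\zeta^j\|_{L^1}\to0$. Since $|\nabla\Xi|^2\le N$, the comparison principle gives $\|\Xi-\Xi^j\|_\infty\le Nd_j/2$. By \eqref{eq:branch}, the function $x\mapsto\E^j\Xi^j_x$ is $N/2$-Lipschitz. Hence, by \eqref{eq:dens}, the relative entropy of the refined law of $(H_N,h)$ with respect to the original one is
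\[
\E^j\int(\Xi_x-\Xi^j_x)\,d\mu+\int\E^j\Xi_x^j\,d(\mu-\mu^j)\le Nd_j .
\]
Apply Lemma~\ref{lem:conc} to $Z=\Xi_x-\Xi_0$. The entropy inequality gives $|\E^jZ-\E Z|\le CN\sqrt{d_j}$. By \eqref{eq:branch} and the bound on $\Xi-\Xi^j$, it follows that
\[
\Big|\int_0^x(\zeta\varphi_N-\zeta^j\varphi^j_N)\Big|\le C\sqrt{d_j},
\]
uniformly in $N$. By monotonicity, $\lim_j\limsup_N|\varphi_N^j-\varphi|=0$ at the continuity points of $\varphi$. Thus $\int_0^x\zeta\varphi_N\to\int_0^x\zeta\varphi$ for all $x<Q+1$. The claim follows because $\varphi_N$ is non-decreasing and $\zeta\ge w_1$ beyond $q_1$.
\end{proof}

It remains to count jumps. Join two distinct species $s,s'$ by an edge if $\partial_s\partial_{s'}\xi\not\equiv0$.

\begin{lem}\label{lem:sard}
Suppose this graph is connected. Let $\Gamma_s$ be associated with arbitrary probability measures on $[0,T]$. Let $P:(0,Q+1)\to\prod_s[0,\lambda_s]$ be non-decreasing, and suppose that for every $x$ both one-sided limits $P(x\pm)$ solve
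\begin{equation}\label{eq:P}
P_s=\lambda_s\Gamma_s(x+\partial_s\xi(P)),\qquad s\in\sS .
\end{equation}
Then any jump points $x_1<\dots<x_M$ of $P$ in $[a,Q]$ satisfy $\sum_{i<M}(x_{i+1}-x_i)^{1/3}\le C(\xi,\lambda,a,T)$.
\end{lem}

\begin{proof}
Let $f_s$ be the inverse function of $\lambda_s\Gamma_s$. The functions $f_s'$ and $f_s''$, and the total variation of $f_s''$, are bounded by $C$. Equation \eqref{eq:P} reads $f_s(P_s)-\partial_s\xi(P)=x$, and its left side has Jacobian
\[
J(P)=\operatorname{diag}(f_s'(P_s))-\nabla^2\xi(P).
\]
For $x\ge a$ we have $P_s\ge\lambda_s\Gamma_s(a)\ge c$. On the convex hull of these solutions, $J$ and its averages therefore lie in a fixed compact set of symmetric irreducible matrices with non-positive off-diagonal entries. By the Perron--Frobenius theorem, the lowest eigenvalue of such a matrix is simple and uniformly separated from the others. It is also the only eigenvalue with a non-negative eigenvector.

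Take two jump points $x<x'$, and let $P^1\le P^2\le P^3\le P^4$ be $P(x-),P(x+),P(x'-),P(x'+)$. Put
\[
\ell=|P^4-P^1|_1,\qquad\omega=\ell+\sum_s|df_s''|\big((P^1_s,P^4_s)\big).
\]
We claim that $x'-x\le C\ell^2\omega$. Let $J_{ij}$ be the average of $J$ over the segment $[P^i,P^j]$. These averages differ by $O(\ell)$, and
\[
J_{12}(P^2-P^1)=0,\qquad J_{23}(P^3-P^2)=(x'-x)\mathbf 1,\qquad J_{34}(P^4-P^3)=0 .
\]
Let $e$ and $e'$ be the unit vectors along $P^2-P^1$ and $P^4-P^3$. They are non-negative, so they span the kernels of $J_{12}$ and $J_{34}$.

Since $e^{\mathsf T}J_{23}=O(\ell)$ and $e\cdot\mathbf 1\ge1$, we first get $x'-x=O(\ell^2)$. Then $J_{12}(P^i-P^1)=O(\ell^2)$ and $J_{12}e'=O(\ell)$. The spectral gap of $J_{12}$ gives
\begin{equation}\label{eq:line}
P^i=P^1+\eta_ie+O(\ell^2),\qquad|e-e'|=O(\ell),
\end{equation}
where $\eta_i=e\cdot(P^i-P^1)$ is non-decreasing in $i$. In particular,
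\[
e^{\mathsf T}J_{12}e=0,\qquad e^{\mathsf T}J_{34}e=(e-e')^{\mathsf T}J_{34}(e-e')=O(\ell^2).
\]
On the box with corners $P^1$ and $P^4$, the function $e^{\mathsf T}Je$ is within $O(\ell\omega)$ of an affine function $\psi$ with bounded gradient. Hence $\psi=O(\ell\omega)$ at the midpoints of $[P^1,P^2]$ and $[P^3,P^4]$. By \eqref{eq:line}, the midpoint of $[P^2,P^3]$ lies within $O(\ell^2)$ of the segment joining those two midpoints. Therefore $e^{\mathsf T}J_{23}e=O(\ell\omega)$, and
\[
(x'-x)\,e\cdot\mathbf 1=(\eta_3-\eta_2)\,e^{\mathsf T}J_{23}e+O(\ell^3)=O(\ell^2\omega).
\]

This proves the claim, so $(x'-x)^{1/3}\le C\omega$. For consecutive pairs $(x_i,x_{i+1})$, the intervals $(P_s^1,P_s^4)$ cover each point at most twice. The corresponding values of $\omega$ thus sum to at most $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $p^j$ be a critical minimizer for $\mu^j$. For each atom $x$ of $\mu^j$, set $P^j(x)=p^j(u)$, where $u$ satisfies \eqref{eq:crit} and the quantile function of $\mu^j$ equals $x$ at $u$. Pass to a further subsequence along which $P^j$ converges in Helly's sense to a non-decreasing $P$, and the measures defining $\Gamma_s^j$ converge. Then \eqref{eq:P} holds at the continuity points of $P$, and hence for its one-sided limits.

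By Lemma~\ref{lem:der}, $\varphi^j(x)$ lies between the values of $\sum_sP^j_s$ at the two neighboring atoms. So $\varphi=\sum_sP_s$ at continuity points. If $k\ge2$ and $P$ is continuous at $q_k$, then Lemma~\ref{lem:probe}, applied on both sides of $q_k$, verifies the hypothesis of Lemma~\ref{lem:criterion}. Thus $P$ jumps at $q_{k_i}$ whenever $k_i\ge2$.

Equation \eqref{eq:P} decouples over the connected components of the species graph. Assign each $k_i\ge2$ to a component in which $P$ jumps. The difference $q_{k_{i+1}}-q_{k_i}$ is at most the distance to the next atom assigned to the same component, if there is one. Lemma~\ref{lem:sard} bounds the sum of the cube roots of these distances. At most $|\sS|+1$ terms remain, each bounded by $Q^{1/3}$. For $\mu_n[q]$, every difference is at least $\min\dot q/n$, which gives the last assertion.
\end{proof}

\section{The locking transition}

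The additional input for two-body models is that $\Gamma''$ can only cross zero upwards while $\gamma$ is constant.

\begin{lem}[Uniform crossing]\label{lem:cross}
There is $\delta=\delta(T)>0$ such that, for every $\nu$, every $t\in[0,T]$ and every $m\in[\gamma(t-),\gamma(t)]$,
\[
|A(t)-2mB(t)|\le\delta\quad\Longrightarrow\quad D(t,m)\ge\delta .
\]
Moreover, $A(t)=2mB(t)$ implies $m<1$.
\end{lem}

\begin{proof}
The admissible triples $(\nu,t,m)$ form a compact set. It is therefore enough to show that $A=2mB$ implies $D>0$ and $m<1$. In this proof, write
\[
c=\Phi_{xx},\quad z=-\frac{c_x}{2c},\quad M=mc,\quad j=z_x-M,\quad L=zj-j_x,\quad\phi=2z^2-M .
\]
Let $\cL=\partial_t+\frac12\partial_x^2+\gamma\Phi_x\partial_x$. Then $\cL c=-\gamma c^2$, and $\cL\partial_x^ic$ is a combination of $c,\dots,\partial_x^ic$ with bounded coefficients. Gronwall's inequality gives $|\partial_x^ic(t,x)|\le C_i\E[c(T,X_T)\mid X_t=x]\le C_ic(t,x)$. So $z$ and its spatial derivatives are bounded.

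\textit{Step 1: $j,z,L\ge0$ for $x\ge0$.} By approximation, preserving the masses of $[0,t)$ and $\{t\}$, we may take $\nu$ finitely supported. We proceed backwards from time $T$ and $m=1$, where $j=L=0$. Lowering $m$ by $\eta$ adds $\eta c$ to $j$ and $3\eta zc$ to $L$. On an interval where $\gamma=m$, differentiating \eqref{eq:pde} gives, with $\cL'=\cL-2z\partial_x$,
\[
\cL'z=-2Mz,\qquad\cL'j=(2j+M)j,\qquad\cL'L=(5j+M)L-3zj^2 .
\]
The Feynman--Kac formula propagates $j\ge0$. Since $z$ is odd and $z_x=j+M$, we get $z\ge0$ on $\R_+$. The function $L$ is odd, so the same formula, stopped at $x=0$, propagates $L\ge0$ on $\R_+$.

This settles the case $t=0$. There $A=0$, so $m=0$ and $D=4c(0)^2j(0)^2$. If $j(0)=0$, then $j\ge0$ and $j_x\le zj$ force $j\equiv0$. Then $c$ is a positive constant, contradicting $|\Phi_x|\le1$. From now on $t>0$.

\textit{Step 2: The density of $X_t$.} By Girsanov's theorem it equals $e^{m\Phi-V}$, where up to a constant
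\[
V(x)=\frac{x^2}{2t}+(m-\gamma(t-))\Phi(t,x)-\log\E\exp\Big(-\int_{[0,t)}\Phi\big(t',\tfrac{t'}tx+\mathsf b_{t'}\big)d\nu(t')\Big)
\]
and $\mathsf b$ is a Brownian bridge on $[0,t]$. The function $V$ is even, and $V-x^2/(2t)$ has bounded derivatives. We claim that $V_{xx}\ge1/t$, and that $V_{xxx}\le0$ on $\R_+$. Again we may take $\nu$ finitely supported.

The first bound is Pr\'ekopa's theorem. For the second, $v=V_{xxx}$ vanishes before the first positive atom. Each atom adds to $V$ a positive multiple of $\Phi$, and $\Phi_{xxx}=-2zc\le0$ on $\R_+$. Between atoms $e^{-V}$ solves the heat equation, so $v_t=\frac12v_{xx}-V_xv_x-3V_{xx}v$. As $v$ is odd, the maximum principle preserves $v\le0$ on $\R_+$.

\textit{Step 3: An identity.} Put $\omega=c^2e^{m\Phi-V}$ and $Y=z-m\Phi_x+V_x$. Then $Y$ is odd, $Y_x=j+V_{xx}>0$, and $\omega_x=-(3z+Y)\omega$. The weight $\omega$ has Gaussian tails. From $c_{xx}=2c(\phi-j)$ we get
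\[
A-2mB=4\int_0^\infty\omega\phi,\qquad D=4\int_0^\infty\omega\,\big[2(j-\phi)^2-12M\phi-9M^2\big].
\]
Note that $M_x=-2zM$ and $\phi_x=z(4j+6M)$. Define
\[
h=\tfrac12(\phi_x-3z\phi),\qquad f=h+\tfrac12Y\phi,\qquad G=2j+\tfrac12(Y^2-z^2-M-V_{xx}).
\]
Direct computation gives $(\omega f)_x/\omega=h_x-3zh+\frac12\phi(Y_x-Y^2)$ and
\[
h_x-3zh=2zj_x+2j^2-jM-\tfrac{15}2j\phi-9M^2-\tfrac{45}4M\phi+\tfrac94\phi^2 .
\]
Hence the bracket in the formula for $D$ equals $2zL+\phi G+(\omega f)_x/\omega$. Since $f(0)=0$,
\begin{equation}\label{eq:D}
D=4\int_0^\infty\omega\,(2zL+\phi G),\qquad G_x=zj-2L+YY_x-\tfrac12V_{xxx}.
\end{equation}

\textit{Step 4: Positivity.} Assume $\int_0^\infty\omega\phi=0$. As $A>0$, we have $m>0$ and $\phi(0)<0$. Since $\phi$ is non-decreasing on $\R_+$, the function $\chi(x)=\omega(x)^{-1}\int_x^\infty\omega\phi$ is non-negative, and positive for small $x>0$. Moreover,
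\[
(\omega(z-\chi))_x=\omega\,(j-z^2-Yz).
\]
The last factor is non-increasing on $\R_+$, because $j_x\le zj\le2zz_x$. As $\omega(z-\chi)$ vanishes at $0$ and at infinity, we conclude that $\chi\le z$. Integrating by parts in \eqref{eq:D},
\[
D=4\int_0^\infty\omega\,\Big[2(z-\chi)L+\chi\big(zj+YY_x-\tfrac12V_{xxx}\big)\Big]>0 .
\]
Finally, if $m=1$, then $\Phi(t,\cdot)$ is $\log\cosh$ plus a constant and $j\equiv0$. This contradicts $\int_0^\infty\omega(j-z^2-Yz)=0$.
\end{proof}

For the rest of this section, $\nu=\sum_kw_k\nu_k$ minimizes \eqref{eq:mp2} for the SK model, and
\[
y(t)=t-\beta^2\Gamma(t).
\]
For $t\ge x$, the function minimized in $\cM(x)$ has derivative $(y(t)-x)/\beta^2$. So $y=x$ and $y'\ge0$ on $\cM(x)$.

\begin{lem}[Bands]\label{lem:bands}
The sets $\cM(q_k)$ are intervals $[a_k,b_k]$ with $0<a_1\le b_1<a_2\le\dots\le b_n$, and $y'\ge0$ on $[0,b_n]$. On $(a_k,b_k)$ we have $A=2\gamma B$, and $\nu$ has density $D(t,\gamma(t))/(2B(t))\ge\delta/2$. If $a_k=b_k$, then level $k$ locks in every balanced two-body model at inverse temperature $\beta$.
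\end{lem}

\begin{proof}
Let $I$ be a bounded component of the complement of $\bigcup_k\cM(q_k)$ in $\R$. On $I$ the function $\gamma$ is constant. By \eqref{eq:ito} and Lemma~\ref{lem:cross}, $y''=0$ implies $y'''<0$ there, so $y'$ has no local minimum in $I$. Since $y'\ge0$ at both endpoints, $y'>0$ on $I$. It follows that $y$ is non-decreasing on the convex hull of $\bigcup_k\cM(q_k)$, and that the $\cM(q_k)$ are ordered intervals. On $(0,a_1)$ we have $y''=-\beta^2A\le0$, so $y'\ge0$ there too. On $(a_k,b_k)$ we have $\Gamma''=0$, and \eqref{eq:ito} gives the density.

Suppose $a_k=b_k$. The minimizers for $\mu^j$ converge to $\nu$. Hence the corresponding sets $\cM^j(x)$ shrink to $\{a_k\}$ as $j\to\infty$ and $x\to q_k$. By Lemma~\ref{lem:der}, $\varphi(q_k+)=\Gamma(a_k)=\lim_N\varphi_N(q_k)$. Lemmas~\ref{lem:probe} and~\ref{lem:criterion} show that level $k$ locks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SK}]
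Suppose $a_k<b_k$. Consider an adjacent gap: either $(b_{k-1},a_k)$, where $b_0=0$, or $(b_k,a_{k+1})$ if $k<n$. Let $\ell$ be its length and $t_0$ its endpoint on the band. Let $\Delta q$ be the increment of $y$ across it, namely $q_k-q_{k-1}$ or $q_{k+1}-q_k$. Let $f(v)$ be the value of $y'$ at distance $v$ from $t_0$ inside the gap. By \eqref{eq:ito},
\begin{equation}\label{eq:f}
f\ge0,\quad f(0)=0,\quad f'(0)=2\beta^2B(t_0)\,\nu(\{t_0\}),\quad f''=-\beta^2D,\quad\int_0^\ell f=\Delta q .
\end{equation}
Here $\nu(\{t_0\})\le w_k$, and $D$ is bounded. So there is $c>0$ such that $|\Gamma''|=|f'|/\beta^2\le\delta$ whenever $w_k\le c$ and $v\le\min(c,\ell)$. In this range Lemma~\ref{lem:cross} gives
\[
0\le f(v)\le\beta^2(2w_kv-\delta v^2/2).
\]
If $w_k$ is small enough, this forces $\ell\le4w_k/\delta$. Otherwise $\ell\le T\le Cw_k$. In both cases \eqref{eq:f} yields
\begin{equation}\label{eq:gap}
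\ell\le Cw_k,\qquad\Delta q<Cw_k^3 .
\end{equation}
Thus $q_k-q_{k-1}\ge Cw_k^3$ implies $a_k=b_k$, and Lemma~\ref{lem:bands} applies.
\end{proof}

To find the sharp constant, we need the description of the unenriched minimizer $\nu_*$ from \cite{L}, together with positivity of its density up to the endpoints.

\begin{lem}\label{lem:parisi}
Let $\beta>1$. The measure $\nu_*$ consists of a continuous positive density $\rho$ on an interval $[0,t_*]$ with $t_*>0$, and an atom of mass $1-u_*>0$ at $t_*$. On $[0,t_*]$,
\[
\gamma_*(t-)=\frac{A(t)}{2B(t)},\qquad\rho(t)=\frac{D(t,\gamma_*(t-))}{2B(t)} .
\]
The function $y_*$ does not vanish identically on any larger interval $[0,t]$.
\end{lem}

\begin{proof}
As in Lemma~\ref{lem:bands}, $\cM(0)$ is an interval $[a,t_*]$. If $a>0$, then $y_*$ is strictly concave on $[0,a]$ and vanishes at both ends, contradicting $y_*'(a)\ge0$. If $t_*=0$, then $\nu_*=\delta_0$ and $y_*'(0)=1-\beta^2<0$, which is also impossible. The formulas follow from $\Gamma''=0$ on $(0,t_*)$, and $A(0)=0$ excludes an atom at zero. Lemma~\ref{lem:cross} gives $\rho>0$ and $u_*<1$. It also shows that $y_*''\ne0$ beyond $t_*$.
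\end{proof}

Since $p_*=\gamma_*^{-1}/\beta^2$, definition \eqref{eq:kappa} reads $\kappa(u)=\beta^2B/(6\rho^2)$, evaluated at $t=\gamma_*^{-1}(u)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\nu$ be the minimizer for $\mu_n[\varepsilon_nq]$. It converges to $\nu_*$ as $n\to\infty$.

\textit{Step 1: The atoms of a band.} Consider a sequence of bands with $a_k<b_k$, $k/n\to u$ and $a_k\to t$. Their lengths are $O(1/n)$ by Lemma~\ref{lem:bands}. Since $0\le y\le q_n\to0$ on $[0,b_n]$, we have $y_*=0$ on $[0,t]$, so $t\le t_*$. Passing to the limit in $A=2\gamma B$ gives
\[
u=\gamma_*(t-)\le u_*<1 .
\]
In particular $k<n$ eventually, so there are two adjacent gaps. Their lengths are $O(1/n)$ by \eqref{eq:gap}. On both of them, $D$ therefore tends to $2B\rho$, where $B$ and $\rho$ now denote the limiting values at $t$.

Let $\alpha$ be the mass of an endpoint of the band. By \eqref{eq:f}, on the gap at that endpoint,
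\[
f(v)\le2\beta^2B\big[(1+o(1))\alpha v-(1-o(1))\rho v^2/2\big].
\]
Integrating the positive part of the right side gives
\begin{equation}\label{eq:atom}
\Delta q\le(1+o(1))\frac{4\beta^2B}{3\rho^2}\,\alpha^3=(1+o(1))\,\kappa(u)\,(2\alpha)^3 .
\end{equation}

\textit{Step 2: Proof of (1).} Suppose a non-degenerate band exists for infinitely many $n$, and pass to a subsequence as in Step~1. Since $u\le u_*$ and $q$ is differentiable at $u_*$, both adjacent increments satisfy $\liminf n^3\Delta q\ge\kappa(u)\tau/\tau_c$. If $\tau>\tau_c$, then \eqref{eq:atom} shows that each of the two endpoints eventually has mass greater than $1/(2n)$. This is impossible, as the band has mass $1/n$. So for large $n$ all bands are points, and Lemma~\ref{lem:bands} gives locking.

\textit{Step 3: The continuous mass.} For $u\in(0,1)$ let $k=\lceil nu\rceil$ and $e_n(u)=n\,\nu((a_k,b_k))$. By Step~1, the band is eventually a point if $u>u_*$, and
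\begin{equation}\label{eq:upper}
\limsup_ne_n(u)\le1-\theta(u)\quad\text{for a.e. }u<u_* .
\end{equation}
Let $I\subset(0,u_*)$ be a compact interval that avoids the corners of $q$ and on which $\theta<1$. Uniformly for $u\in I$, both $a_k$ and $a_{k+1}$ tend to $\gamma_*^{-1}(u)$. We evaluate $B$ and $\rho$ at this point.

On the gap $(b_k,a_{k+1})$, of length $\ell$, we have $y'''=-2\beta^2B\rho+o(1)$, and $y'\ge0$ at both ends. Hence
\[
q_{k+1}-q_k\ge(2\beta^2B\rho-o(1))\frac{\ell^3}{12}=(1-o(1))\,\kappa(u)(\rho\ell)^3,
\]
that is, $n\rho\ell\le\theta(u)+o(1)$. Also $n\rho(b_k-a_k)=e_n(u)+o(1)$ by Lemma~\ref{lem:bands}. Summing the lengths of bands and gaps, we obtain
\[
\int_I\frac{du}\rho=\lim_n\int_In(a_{k+1}-a_k)\,du\le\liminf_n\int_I\frac{e_n+\theta}\rho\,du .
\]
Together with \eqref{eq:upper}, this gives $e_n\to1-\theta$ in $L^1(I)$. Where $\theta=1$, \eqref{eq:upper} already gives $e_n\to0$. Thus $e_n\to1-\theta$ in measure on $(0,u_*)$.

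\textit{Step 4: Proof of (2).} It suffices to treat subsequences along which $e_n\to1-\theta$ a.e. Fix a typical $u<u_*$. Center $\nu_k$ at the midpoint of its band and dilate it by $n\rho$. If $\theta<1$, the two endpoint masses of $\nu_k$ sum to $\theta+o(1)$, and each is at least $\theta/2-o(1)$ by \eqref{eq:atom}. So the rescaled measure converges to Lebesgue measure on $[-\frac{1-\theta}2,\frac{1-\theta}2]$ plus an atom of mass $\theta/2$ at each end. If $\theta=1$, it converges to $\delta_0$. In both cases
\[
n^2\Var(\nu_k)\to\frac{(1-\theta)^2(1+2\theta)}{12\rho^2}.
\]
The left side is bounded uniformly in $k$, because $b_k-a_k\le2/(\delta n)$. We conclude by dominated convergence, Lemma~\ref{lem:der} and the identity $1/\rho=\beta^2p_*'$.
\end{proof}

\section{An obstruction from the overlap gap}

We will show that discretizing a weak enrichment moves the mass below a gap by much less than $1/n$. We need a quantitative form of the convexity argument of Auffinger and Chen \cite{AC2}.

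\begin{lem}\label{lem:convex}
For probability measures $\nu,\tilde\nu$ on $[0,T]$, let $\eta=\tilde\gamma-\gamma$ and $\bar\eta(t)=\int_t^T\eta$. Then
\[
\Psi(\tilde\nu)\ge\Psi(\nu)+\frac12\int_0^T\Gamma\eta+c\int_0^T\bar\eta^2 .
\]
\end{lem}

\begin{proof}
By \cite{AC2}, $\Psi(\nu)+T/2$ is the maximum of $\E[\log\cosh(W_T+\int\gamma a)-\frac12\int\gamma a^2]$ over progressively measurable controls with $|a|\le1$, and $a_t=\Phi_x(t,X_t)$ is optimal. Use this same control for $\tilde\nu$. The terminal point becomes $X_T+Z$, where
\[
Z=\int_0^T\eta a\,dt=\int_0^T\bar\eta\,\Phi_{xx}\,dW,\qquad|Z|\le T .
\]
We have $\E[Z\tanh X_T]=\int\Gamma\eta$. Taylor's formula then gives the claimed inequality with $c\,\E[Z^2\cosh^{-2}X_T]$ as the last term. Now $\E Z^2\ge c\|\bar\eta\|_2^2$, $\E Z^4\le C\|\bar\eta\|_2^4$ and $\E\cosh^4X_T\le C$. We conclude by H\"older's inequality in the form
\[
\E Z^2\le\big(\E[Z^2\cosh^{-2}X_T]\big)^{1/2}(\E Z^4)^{1/4}(\E\cosh^4X_T)^{1/4}.\qedhere
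\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $t_0\in(0,T)$ with $\xi'(t)<t$ on $(0,t_0]$, and let $I=(t_0/2,t_0)$. Since $\Gamma(t)\le t$, every $t\in\cM(x)$ satisfies $t-\xi'(t)\le x$ by \eqref{eq:opt}. So the unenriched minimizer has no mass in $(0,t_0]$. Without external field, the support of the Parisi measure contains zero \cite[Theorem~1]{AC1}. It therefore has an atom there, of mass $m_0\in(0,1)$.

Put $\sq(u)=\varepsilon q(u)$ and $\sq_n(u)=\varepsilon q(\lceil nu\rceil/n)$. Let $\gamma$ and $\gamma_n$ be the distribution functions of the corresponding minimizers in \eqref{eq:mp}. For small $\varepsilon$, the same bound on $\cM(x)$ shows that every $\gamma_n$ equals a constant $m_{\varepsilon,n}$ on $I$. By continuity of the minimizer, $\gamma$ equals a constant $m_\varepsilon$ on $I$, and $m_\varepsilon\to m_0$.

The cost term in \eqref{eq:mp} can be written as $\frac12\int_0^T\int_{\gamma(t)}^1\sr(t-\sq(u))\,du\,dt$. With $\eta=\gamma_n-\gamma$, first-order optimality of $\gamma$ and minimality of $\gamma_n$ give
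\[
\int_0^T\eta\,\big[\Gamma-\sr(t-\sq(\gamma))\big]dt\ge0,\qquad
\Psi(\gamma_n)-\Psi(\gamma)\le\frac12\int_0^T\!\int_{\gamma(t)}^{\gamma_n(t)}\sr(t-\sq_n(u))\,du\,dt .
\]
Combining these with Lemma~\ref{lem:convex},
\[
c\int_0^T\bar\eta^2\le\int_0^T\!\int_{\gamma(t)}^{\gamma_n(t)}\big[\sr(t-\sq_n(u))-\sr(t-\sq(\gamma(t)))\big]du\,dt .
\]
The bracket is non-positive for $u\ge\gamma(t)$ and non-negative for $u\le\gamma(t)-1/n$. These ranges contribute non-positively to the oriented integral. The remaining range has length at most $1/n$. On it the bracket is $O(\varepsilon/n)$, since $\xi''(0)>0$ makes $\sr$ Lipschitz. Hence $\int\bar\eta^2\le C\varepsilon/n^2$. On $I$, the function $\bar\eta$ is affine with slope $m_\varepsilon-m_{\varepsilon,n}$, so
\[
|m_\varepsilon-m_{\varepsilon,n}|\le C\sqrt\varepsilon/n .
\]

If $\mu_n[\varepsilon q]$ locks, then every $\nu_k$ is a point mass by Lemma~\ref{lem:der}, and so $nm_{\varepsilon,n}\in\mathbb Z$. This proves the implication. Locking at both $n$ and $n+1$ would give $\operatorname{dist}(m_\varepsilon,\mathbb Z)\le2C\sqrt\varepsilon$, which fails for small $\varepsilon$.
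\end{proof}

\end{document}
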